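# Dithered Multilevel Quantization: Optimal Split Learning Rates without Hessian or Jacobian Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much regularity Split Learning (SL) needs in order to train with compressed feature maps. Zhou et al. proved convergence up to an error floor when the server Hessian and the client Jacobian are bounded. Later methods remove the floor but keep per-sample smoothness, which ReLU networks lack. We replace both bounds by the mean-square change $\omega(r)$ of the gradient under a fixed feature shift of size $r$. With a fixed number of bits per entry in every message, the uncompressed rate $O(T^{-1/2})$ is attainable if and only if
$$\int_0 \frac{\omega(r)\,dr}{r\sqrt{\log(1/r)}}<\infty .$$
If only the expected loss is smooth, in the parameters and the shift, and the gradient variance is bounded, the optimal rate is $\Theta(\sqrt{\log T/T})$. Our algorithm stores no feature maps. Our lower bound covers all interactive protocols with first-order access to the server model, even those with unlimited storage and downlink.

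## 1 Introduction

Many edge devices cannot train a deep network on their own. Split Learning [1, 2] lets them keep the first layers and leave the rest to a server. The price is that a feature map crosses the uplink for every training sample, so these maps are usually compressed.

Compression errors pass through the nonlinear server model and bias the gradient. Zhou, Qu, Lyu, Cai and Ye [3] quantified this effect. Suppose the objective is $L$-smooth, with initial gap $\gamma$ and gradient variance $\sigma^2$. Let $H$ bound the server Hessian, $J$ the client Jacobian, and $E$ the compression error. Their main theorem, with the error squared as in its proof, gives
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\theta_t)\|^2\le 8\sqrt{\frac{\gamma L(\sigma^2+\varepsilon^2)}{T}}+2\varepsilon^2,\qquad \varepsilon=\sqrt{1+J^2}\,HE. \tag{1}$$
Their bound loses the floor $2\varepsilon^2$ only under an additional sign condition on the gradient error.

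Error feedback can remove the floor [4, 5, 6]. These analyses, however, require the gradient of each sample to be Lipschitz in its feature map. A single ReLU on the server violates this requirement, even if the expected loss is smooth. They therefore leave open which regularity is needed, and what its absence costs.

We answer both questions with dithered multilevel quantization (DM) and a matching lower bound. Dithering makes the compression error independent of the sample, so only averages over the data matter. Occasional corrections at doubling precisions then remove the bias.

Our contributions are the following.

- **Convergence without $H$ or $J$.** We prove a bound in terms of two average-case moduli (Theorem 3). Under the hypotheses of (1), with bounded feature maps, it has no floor and needs no sign condition. It also covers discontinuous sample gradients.
- **A matching lower bound.** We bound from below the uplink traffic of protocols with arbitrary encoding, interaction and sample reuse (Theorem 4).
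- **Exact rates.** We obtain a necessary and sufficient condition for the rate $T^{-1/2}$, and the optimal logarithmic loss when it fails (Corollary 5).

## 2 Related Work

### 2.1 Split Learning

We follow the SplitFed formulation [2] used in [3]. For the related vertical setting, Castiglia et al. [7] obtain the rate $O(T^{-1/2})$ under a Hessian bound, provided that the compression error vanishes as $T$ grows. Kong, Zhang and Yuan [8] give conditions on the size and frequency of forward and backward perturbations under which SGD keeps its rate.

### 2.2 Communication Compression

**Biased Compression Techniques.** Randomized Top-$k$ [9] and mask-encoded sparsification [3] compress each feature map directly. AQ-SGD [4] and EF-VFL [5] converge without a floor by keeping a state for every sample. The closest algorithm to ours is Clapping [6], which avoids this storage. Its rate is $O(T^{-1/3})$ when all messages are compressed, and $O(T^{-1/2})$ when a constant fraction is sent uncompressed. All three assume per-sample smoothness.

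**Unbiased Compression Techniques.** Unbiased features do not give unbiased gradients after a nonlinear layer [3, 10]. Both tools that we use against this problem are classical. Subtractive dither is analyzed in [11] and is applied to learned representations in [12]. Telescoping across accuracy levels, with the allocation rule used below, is multilevel Monte Carlo [13]. It has been applied to bit precisions [14], discontinuous functions [15], biased gradient oracles [16] and gradient compression [17].

**Lower Bounds.** Our construction adapts the hidden chain and the soft projection of Carmon et al. [18], and the rarely revealed coordinate of Arjevani et al. [19]. These works count oracle calls. To count bits, we add nested addresses that change along the chain, and we use a reconstruction argument in the style of Gennaro and Trevisan [20].

## 3 Feature Map Compression

This section sets up the problem, shows why existing compressors can fail without a Hessian bound, and states the convergence results.

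### 3.1 Problem Formulation

There are $N$ clients, and client $i$ independently draws samples $\xi_i=(x_i,y_i)$ from its own distribution. The parameters are $\theta=[\theta^c,\theta^s]$. The feature map $z=f^c(\theta^c;x)\in\mathbb R^d$ satisfies $\|z\|\le R$, which sets the scale for counting bits. When $z$ arrives with error $e$, the loss is
$$\ell(\theta,e;\xi)=f^s\big(\theta^s;f^c(\theta^c;x)+e,y\big)+\tfrac{\lambda_0}{2}\|\theta^c\|^2,$$
where $\lambda_0\ge0$ is an optional, known weight decay. The objective is $F(\theta)=\frac1N\sum_i\mathbb E\,\ell(\theta,0;\xi_i)$.

Backpropagation returns $g(\theta,e;\xi)=\nabla_\theta\ell(\theta,e;\xi)$, with any fixed measurable convention at kinks. Write $g_i(\theta,e)=g(\theta,e;\xi_i)$ and $\bar g=\frac1N\sum_i g_i$.

As in [3], only the uplink of features is compressed. The server sees the labels, and neither the downlink nor the all-reduce among clients is charged. All parties share a random seed. We fix an integer $b\ge1$. In one **iteration**, each client uploads $(b+3)d$ bits. We put
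$$E_j=R\,2^{-b2^j}\quad(j\ge0),\qquad E=E_0 .$$

### 3.2 Gradient Analysis

On bounded inputs, finite codebooks, Top-$k$ and mask-encoded sparsification with $k<d$ all take values in a compact set of measure zero. Without a Hessian bound, this alone can prevent convergence, however small the compression error is.

**Theorem 1 (Small Errors Can Give a Constant Floor).** *Let a possibly randomized compressor map the ball of radius $R$ into a compact null set $\mathcal Q$, and let $0<\tau<1$. There is a $1$-smooth problem with gradient variance at most $\tau$, in which every fixed error $e$ changes the gradient by at most $2\tau$ in mean square. On this problem, compressed SGD with any step size in $(0,1]$ converges to a point where $\|\nabla F\|\ge1-\tau$.*

*Proof.* Let $N=1$ and let $z$ be uniform on the ball. Choose a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $\mathcal Q$ and whose integral is at most $\tau$ times the volume of the ball. Then $\mathbb E\chi(z+e)\le\tau$ for all $e$.

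Take $f^s(\theta;z)=\theta^2/2+\theta\chi(z)$ with $\theta\in\mathbb R$. The moment bounds follow from $\chi^2\le\chi$ and $(\chi(z+e)-\chi(z))^2\le\chi(z+e)+\chi(z)$. The compressed gradient is always $\theta+1$, so the iterates tend to $-1$. There $|F'|=1-\mathbb E\chi(z)\ge1-\tau$. ∎

### 3.3 Convergence Analysis

The first three assumptions are the standard ones used in [3].

**Assumption 1 (Lipschitz Smoothness).** $\nabla F$ is $L$-Lipschitz, and $F(\theta_1)-\inf F\le\gamma$.

**Assumption 2 (Unbiased Gradients).** $\mathbb E\,\bar g(\theta,0)=\nabla F(\theta)$ for all $\theta$.

**Assumption 3 (Bounded Variance).** $\mathbb E\|\bar g(\theta,0)-\nabla F(\theta)\|^2\le\sigma^2$ for all $\theta$.

The fourth takes the place of $H$ and $J$.

**Assumption 4 (Feature Moduli).** There are nondecreasing functions $\beta\le\omega$ on $(0,E]$, with $\omega>0$, such that for all $\theta$ and every deterministic $e$ with $\|e\|\le r\le E$,
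$$\|\mathbb E\,\bar g(\theta,e)-\nabla F(\theta)\|\le\beta(r),\qquad \frac1N\sum_i\mathbb E\|g_i(\theta,e)-g_i(\theta,0)\|^2\le\omega(r)^2 .$$

We do not require $\omega(r)\to0$ as $r\to0$.

**Lemma 2 (Bounded Gradient Error).** *Under Assumptions 1–3, Assumption 4 holds in each of the following cases.*

*(a) Smooth networks. Under the bounds $H$ and $J$ of [3], take $\beta(r)=\omega(r)=\sqrt{1+J^2}\,Hr$.*

*(b) Networks with kinks. Suppose that $\|g_i(\theta,e)-g_i(\theta,0)\|$ is at most $\kappa'$ for $\|e\|\le E$, and at most $\kappa\|e\|$ unless $z$ is within distance $\|e\|$ of a kink. Suppose also that $z$ is within distance $r$ of a kink with probability at most $\pi(r)$, for all $i$ and $\theta$, where $\pi$ is nondecreasing. Take $\beta(r)=\omega(r)=\kappa r+\kappa'\sqrt{\pi(r)}$.*

*(c) No per-sample regularity. Suppose the clients are identically distributed, and Assumptions 1–3 still hold when the shift $e$, with $\|e\|\le E$, is counted among the parameters. Take $\beta(r)=Lr$ and $\omega(r)=2\sqrt N\sigma+Lr$.*

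*Proof.* (a) The server gradient and the cutlayer gradient each change by at most $H\|e\|$. The latter is then multiplied by a Jacobian of norm at most $J$.

(b) The change is at most $\kappa r$ plus $\kappa'$ times the indicator of an event of probability at most $\pi(r)$. Apply Minkowski's inequality for $\omega$ and Jensen's inequality for $\beta$.

(c) The means of $g_i(\theta,e)$ and $g_i(\theta,0)$ differ by at most $L\|e\|$, and each has variance at most $N\sigma^2$. ∎

If the server adds a trainable bias vector to its input, then $e$ is just a change of that bias. For identically distributed clients, case (c) then follows from Assumptions 1–3 alone, with $L$ and $\sigma^2$ at most doubled. An example is a fully connected layer cut between its matrix product and its bias.

The cost of compression is measured by
$$\varepsilon_m=\sum_{j=0}^{m-1}2^{j/2}\,\omega(E_j).$$

**Theorem 3 (Convergence in SL).** *Under Assumptions 1–4, for all integers $b,m,T\ge1$, DM uses at most $T$ iterations and returns $\hat\theta$ with*
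$$\mathbb E\|\nabla F(\hat\theta)\|^2\le4\Big(\sigma+\frac{4\varepsilon_m}{\sqrt N}\Big)\sqrt{\frac{\gamma L}{T}}+\frac{2^{m+3}\gamma L}{T}+\beta(E_m)^2. \tag{2}$$

*Proof.* See Appendix A. ∎

**Remark 1.** In case (a), $\varepsilon_m\le\varepsilon\sum_{j\ge0}2^{j/2+1-2^j}\le2\varepsilon$, with $\varepsilon$ as in (1). For $m=\lceil\log_2\log_2T\rceil$, the bound (2) becomes
$$4\big(\sigma+8\varepsilon/\sqrt N\big)\sqrt{\gamma L/T}+O(\log T/T).$$
The floor of (1) has disappeared, and the effect of compression decreases with $N$. Unlike in the $T^{-1/2}$ result of [6], no message is uncompressed.

For the lower bound, we allow a much wider class of **protocols**. The clients know their data and their model completely and communicate freely with one another. Storage, local computation, shared randomness and downlink are unlimited. The server learns about $f^s$ through at most $Q\ge1$ evaluations of its value and gradient, at triples $(\theta^s,z,y)$ of its choice. Everything the clients send to the server forms one string of at most $B$ bits, which may be produced interactively. A protocol must handle all parameter dimensions and data set sizes.

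We call the moduli **admissible** if $\beta(r)\ge\beta(E)r/E>0$ and $\omega(r)\ge\omega(E)r/E$. All positive concave moduli are admissible.

**Theorem 4 (Communication Lower Bound).** *There are absolute constants $c,C>0$ with the following property. Let $b\ge8$ and $m\ge1$, let the moduli be admissible, and suppose*
$$0<C\delta\le\min\{\beta(E_{m-1}),\sqrt N\sigma,\sqrt{\gamma L}\}.$$
*Put*
$$\bar\varepsilon_m=\sum_{j=0}^{m-1}2^{j/2}\min\{\omega(E_j),\sqrt N\sigma\},\qquad W=\frac{\gamma L\,\bar\varepsilon_m^2}{\delta^4}.$$
*If $d\ge C\log(QW)$, every protocol with $B\le c\,bdW$ has $\mathbb E\|\nabla F(\hat\theta)\|^2>\delta^2$ on some problem satisfying Assumptions 1–4. If $\beta(r)=Lr$, this problem also satisfies the hypothesis of Lemma 2(c).*

*Proof.* See Appendix B. ∎

Let $\mathcal R(T)$ be the best worst-case value of $\mathbb E\|\nabla F(\hat\theta)\|^2$ among protocols with $B=NT(b+3)d$ and $Q=(Td)^k$, for any fixed integer $k\ge1$. The worst case is over all dimensions and all problems satisfying Assumptions 1–4.

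**Corollary 5 (Optimal Rates).** *Fix $b\ge8$, positive $N,R,\gamma,L,\sigma$, and admissible moduli. As $T\to\infty$:*

*(i) $\mathcal R(T)=O(T^{-1/2})$ if and only if $\displaystyle\int_0^E\frac{\omega(r)\,dr}{r\sqrt{\log(R/r)}}<\infty$.*

*(ii) If $\beta(r)=O(r^a)$ for some $a>0$, then*
$$\mathcal R(T)=\Theta\bigg(\frac1{\sqrt T}\int_{R/T}^E\frac{\omega(r)\,dr}{r\sqrt{\log(R/r)}}\bigg).$$

*(iii) On the class of Lemma 2(c), the optimal rate is $\Theta(\sqrt{\log T/T})$.*

*Proof.* See Appendix C. ∎

Part (ii) gives the following rates.

| Order of $\omega(r)$ as $r\to0$ | Optimal rate |
|---|---|
| $r^a$, $0<a\le1$ | $T^{-1/2}$ |
| $\log^{-a}(1/r)$, $a>1/2$ | $T^{-1/2}$ |
| $\log^{-1/2}(1/r)$ | $T^{-1/2}\log\log T$ |
| $\log^{-a}(1/r)$, $0\le a<1/2$ | $T^{-1/2}(\log T)^{1/2-a}$ |

**Remark 2.** In case (b), the rate $T^{-1/2}$ holds as soon as $\pi(r)=O(\log^{-a}(1/r))$ for some $a>1$. This is far weaker than a bounded density near the kinks.

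The two theorems also agree beyond their dependence on $T$. Suppose $\omega(E)\lesssim\sqrt N\sigma\lesssim\varepsilon_m$. The leading term of (2) then reaches $\delta^2$ after $\Theta(bdW)$ bits, which is the bound of Theorem 4 up to an absolute constant. If instead $\varepsilon_m\lesssim\sqrt N\sigma$, that term has the order of uncompressed SGD.

## 4 Dithered Multilevel Quantization

This section describes DM and bounds the bias and variance of its gradient estimate.

### 4.1 Algorithm Details

Level $j$ uses the quantization step $\Delta_j=2E_j/\sqrt d$. For $j\ge1$, the ratio $\Delta_{j-1}/\Delta_j$ is an integer. Let $\mathcal G_j$ consist of that many real numbers, with unit spacing and placed symmetrically about $0$.

**Algorithm 1: A level-$j$ exchange between client $i$ and the server**

1. The client draws a fresh sample $\xi$ and computes $z$. Both sides draw the same $U$, uniform on $[-\frac12,\frac12]^d$.
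2. The client rounds $z/\Delta_j+U$ to the nearest $q\in\mathbb Z^d$ and uploads $q$ during $2^j$ iterations.
3. The server sets $\hat z=\Delta_j(q-U)$. If $j\ge1$, it also draws $U'$ uniformly from $\mathcal G_j^d$ and sets $\check z=\hat z+\Delta_jU'$.
4. Backpropagation gives $X_{i,0}=g(\theta,\hat z-z;\xi)$ if $j=0$, and $X_{i,j}=g(\theta,\hat z-z;\xi)-g(\theta,\check z-z;\xi)$ otherwise.

To divide the traffic among the levels, define
$$\varsigma_0=\sigma+\frac{\omega(E_0)}{\sqrt N},\qquad \varsigma_j=\frac{2\omega(E_{j-1})}{\sqrt N}\ \ (j\ge1),\qquad \Sigma=\sum_{j=0}^m2^{j/2}\varsigma_j,\qquad V=\frac{\Sigma^2}{2^{m+1}} .$$

**Algorithm 2: Training with DM**

1. Set $n_j=\lceil2^{m+1-j/2}\varsigma_j/\Sigma\rceil$, $T'=\lceil T/2^{m+2}\rceil$ and $\eta=\min\{1/L,\sqrt{2\gamma/(LVT')}\}$.
2. For $t=1,\dots,T'-1$:
   - For $j=0,\dots,m$, every client performs $n_j$ independent level-$j$ exchanges at $\theta_t$. Let $\bar X_j$ be the mean of the $Nn_j$ results.
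   - Set $\hat g_t=\sum_j\bar X_j$ and $\theta_{t+1}=\theta_t-\eta\hat g_t$.
3. Return $\hat\theta$, chosen uniformly from $\theta_1,\dots,\theta_{T'}$.

### 4.2 Error Analysis

**Lemma 6 (Errors and Message Length).** *The error $\hat z-z$ is independent of $\xi$ and uniform on the cube $\Delta_j[-\frac12,\frac12]^d$, so its norm is at most $E_j$. The error $\check z-z$ is independent of $\xi$ and uniform on the cube of level $j-1$. The vector $q$ can be encoded in $2^j(b+3)d$ bits.*

*Proof.* Given $\xi$, the fractional parts of $z/\Delta_j+U$ are independent and uniform. This proves the first claim, which is the classical property of subtractive dither [11]. The translates of the level-$j$ cube by $\Delta_j\mathcal G_j^d$ tile the level-$(j-1)$ cube, which proves the second.

Let $t=b2^j$. Then $\|q\|_1\le\sqrt dR/\Delta_j+d=d2^{t-1}+d$. We use a Rice code. For each entry, send its sign, the $t-1$ lowest bits of $|q_l|$, and $\lfloor|q_l|/2^{t-1}\rfloor$ in unary followed by a stop bit. The quotients sum to at most $2d$, so the length is at most $(t+3)d\le2^j(b+3)d$. ∎

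**Lemma 7 (Bias and Variance).** *One update takes at most $2^{m+2}$ iterations. Conditionally on $\theta_t$,*
$$\|\mathbb E\hat g_t-\nabla F(\theta_t)\|\le\beta(E_m),\qquad \mathbb E\|\hat g_t-\mathbb E\hat g_t\|^2\le V .$$

*Proof.* The number of iterations is $\sum_j2^jn_j\le2^{m+1}+\sum_{j\le m}2^j\le2^{m+2}$.

Let $e_j$ be uniform on the level-$j$ cube and independent of the samples. By Lemma 6, the expectations of the $\bar X_j$ telescope to $\mathbb E\,\bar g(\theta_t,e_m)$. Conditioning on $e_m$ and applying Assumption 4 bounds the bias.

At level $0$, the average $\frac1N\sum_iX_{i,0}$ is $\bar g(\theta_t,0)$ plus an average of $N$ independent differences. By Lemma 6 and Assumption 4, the latter average has variance at most $\omega(E_0)^2/N$. The sum therefore has variance at most $\varsigma_0^2$.

At level $j\ge1$, add and subtract $g_i(\theta_t,0)$. The same argument bounds the variance of $\frac1N\sum_iX_{i,j}$ by $(\omega(E_j)+\omega(E_{j-1}))^2/N\le\varsigma_j^2$. All exchanges are independent, so the total variance is at most $\sum_j\varsigma_j^2/n_j\le V$. ∎

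### 4.3 Time Complexity

Encoding and decoding are linear in the message length. An exchange needs one client forward pass and one client backward pass, since the server can return the difference of its two cutlayer gradients. The server makes two passes only for exchanges that last at least two iterations. Hence DM uses at most as many network passes as $T$ iterations of ordinary SL, and it keeps no feature map after an exchange.

## 5 Conclusion

Hessian and Jacobian bounds are not needed for SL with a fixed message length. One integral of the mean-square modulus decides whether the rate $T^{-1/2}$ survives compression. When only the expected loss is smooth, as in Lemma 2(c), the exact price is a factor $\sqrt{\log T}$.

The lower bound treats the server model as a first-order oracle. Its hard instances use weight decay and have Jacobians that grow with the required accuracy, so it does not exclude faster rates for uniformly smooth networks. We have not evaluated DM experimentally.

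## Appendix A. Proof of Theorem 3

We use the standard descent argument for biased SGD [21]. For the analysis, perform one further update to define $\theta_{T'+1}$. Let $\mu_t=\mathbb E[\hat g_t\mid\theta_t]$. Assumption 1 and Lemma 7 give
$$\begin{aligned}\mathbb E[F(\theta_{t+1})\mid\theta_t]&\le F(\theta_t)-\eta\langle\nabla F(\theta_t),\mu_t\rangle+\tfrac{L\eta^2}2\big(\|\mu_t\|^2+V\big)\\&\le F(\theta_t)-\tfrac\eta2\|\nabla F(\theta_t)\|^2+\tfrac\eta2\beta(E_m)^2+\tfrac{L\eta^2}2V .\end{aligned}$$
The second line uses $L\eta\le1$ and $-2\langle a,\mu\rangle+\|\mu\|^2=\|a-\mu\|^2-\|a\|^2$. Summing over $t\le T'$ and inserting $\eta$,
$$\mathbb E\|\nabla F(\hat\theta)\|^2\le\frac{2\gamma}{\eta T'}+L\eta V+\beta(E_m)^2\le\frac{2\gamma L}{T'}+2\sqrt{\frac{2\gamma LV}{T'}}+\beta(E_m)^2 .$$
We have $T'\ge T/2^{m+2}$, so $V/T'\le2\Sigma^2/T$. Finally,
$$\Sigma=\sigma+\frac{\omega(E_0)+2\sqrt2\,\varepsilon_m}{\sqrt N}\le\sigma+\frac{4\varepsilon_m}{\sqrt N},$$
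which gives (2). ∎

## Appendix B. Proof of Theorem 4

The hard problem has $K$ hidden coordinates, and all of them must be found. Coordinate $k$ is revealed only by rare samples, and only when the server evaluates them near an address known to the clients. Revelations at level $j$ are $2^j$ times as frequent as at level $0$, but their addresses cost $2^j$ times as many bits.

Throughout, derivatives are measured in operator norm. In B.1–B.4, $O(\cdot)$ hides absolute constants that do not depend on the constants $C_1$ and $M$ below.

### B.1 Parameters

Section B.3 supplies an absolute constant $c_1>0$, and B.4 supplies absolute constants $M\ge C_1\ge1$. Put
$$G=\frac{2\delta}{c_1},\qquad \rho=\frac{C_1G}{L},\qquad K=\Big\lfloor\frac{\gamma L}{(C_1G)^2}\Big\rfloor .$$
For $C$ large enough,
$$MG\le\min\{\beta(E_{m-1}),\sqrt N\sigma,\sqrt{\gamma L}\}, \tag{3}$$
and in particular $K\ge1$.

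Let $\bar\omega_j=\min\{\omega(E_j),\sqrt N\sigma\}$ for $j<m$, and let $\bar\omega_m=0$. For $0\le j<m$, define
$$\nu_j=\bar\omega_j-\bar\omega_{j+1},\qquad S=\sum_{j<m}2^{j/2}\nu_j,\qquad \alpha_j=\frac{2^{j/2}\nu_j}{S},\qquad q_j=2^j\Big(\frac{MG}S\Big)^2 .$$
The $\alpha_j$ are nonnegative and sum to $1$. Since $S\ge2^{(m-1)/2}\bar\omega_{m-1}$, (3) gives $q_j\le1$. Also $\bar\varepsilon_m=\sum_i\nu_i\sum_{j\le i}2^{j/2}$ lies in $[S,4S]$. Hence $K/q_0$ is within an absolute constant factor of $W$.

### B.2 The Instance

**Cutoffs.** Fix a smooth nonincreasing $h$ that equals $1$ on $(-\infty,1]$ and $0$ on $[3/2,\infty)$. In any dimension, let
$$\Pi(u)=\frac u{\|u\|}\int_0^{\|u\|}h(t/2)\,dt,\qquad \Pi(0)=0 .$$
This map is $1$-Lipschitz, has second derivative $O(1)$, and satisfies $\|\Pi\|\le3$. Moreover, $\Pi(u)=u$ whenever $\|u\|\le2$ or $\|\Pi(u)\|<2$.

Let $d'=\lfloor d/2\rfloor$ and $d''=d-d'$. The hypothesis on $d$ gives $2^{d'}\ge K$. By a volume argument, the unit ball of $\mathbb R^{d'}$ contains points $u_1,\dots,u_K$ at mutual distance at least $1/2$. Put
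$$\Gamma_k(v)=h(32\|v-u_k\|),\qquad \Lambda=32\sup|h'|,\qquad \lambda=64(1+\Lambda).$$

**The chain.** Fix a smooth $\psi$ with $\psi(0)=0$ and $-1\le\psi'\le0$. We require $\psi'(t)=-1$ for $2\le|t|\le6$, and $\psi'(t)=0$ for $|t|\le1$ and for $|t|\ge7$. For $x\in\mathbb R^K$, let $D_k(x)$ be the distance to the set where $|x_k|\le2$ and $|x_l|\ge6$ for all $l<k$. Explicitly,
$$D_k(x)^2=\sum_{l<k}(6-|x_l|)_+^2+(|x_k|-2)_+^2 .$$
Define
$$A(x)=\sum_k\psi(x_k),\qquad \tau(x)=\sum_kh(D_k(x))\,u_k,\qquad \phi_k(x)=-c_0\,x_k\,h(2D_k(x)).$$

The $K$ sets are at mutual distance at least $4$, so the regions $\{D_k<2\}$ are disjoint. On the $k$th region, $|x_k|<4$, and $D_k^2$ has a locally $2$-Lipschitz gradient of norm at most $4$. Thus $\|\tau\|\le1$, and $\tau$ and $\phi_k$ have $O(1)$ derivatives with $O(1)$ Lipschitz constants. Choose an absolute $c_0\in(0,1]$ such that $|\phi_k|\le1/4$ and $\|\nabla\phi_k\|\le1/4$.

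The formulas give the following property.

**(P)** If $|x_k|<1$, then replacing $x_k$ by $0$ changes none of $A$, $\tau$ and $\phi_l$ for $l\ne k$.

**Hidden coordinates.** Let $R_w=20\sqrt K$ and $P=72R_w^2K(Q+1)$. The server parameter is $w\in\mathbb R^{K\times P}$, with the Euclidean norm. Draw $i_1,\dots,i_K$ independently and uniformly from $\{1,\dots,P\}$. From now on,
$$\tilde w=R_w\Pi(w/R_w),\qquad x_k=\tilde w_{k,i_k},\qquad p(w)=\tfrac12(\|w\|-R_w)_+^2 .$$

**Addresses.** Let $r_0=R/4$, and let $r_j=E_{j-1}/2$ for $j\ge1$. Let $\mathcal C_j$ be a maximal subset of the ball of radius $r_j$ in $\mathbb R^{d''}$ with mutual distances greater than $6E_j$. Since $b\ge8$,
$$|\mathcal C_j|\ge\big(r_j/(6E_j)\big)^{d''}\ge2^{bd2^j/8}. \tag{4}$$

There are $n=\lceil64K/q_0\rceil$ samples. Sample $s$ has input $s$ and label $s$, and every client samples uniformly. For each triple $(s,k,j)$ with $j<m$, independently draw a uniform *digit* from $\mathcal C_j$ and a *coin* $\zeta_{s,k,j}\sim\mathrm{Bernoulli}(q_j)$.

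Let $a^j_{s,k}$ be the sum of the digits of levels $0,\dots,j$, and let $a_{s,k}=a^{m-1}_{s,k}$. Then $\|a_{s,k}\|\le R/2$ and $\|a_{s,k}-a^j_{s,k}\|\le E_j$. Put
$$Y_{s,k,j}=\frac{\alpha_j\zeta_{s,k,j}}{q_j},\qquad Z_{s,k}(z'')=\sum_{j<m}Y_{s,k,j}\;h\Big(\frac{\|z''-a^j_{s,k}\|}{2E_j}\Big).$$
At $z''=a_{s,k}+e''$, the $j$th cutoff equals $1$ whenever $\|e''\|\le E_j$.

Call the instance *balanced* if $\frac1n\sum_s\zeta_{s,k,j}\in[q_j/2,2q_j]$ for all $k$ and $j$. By Chebyshev's inequality, balance fails with probability at most $\sum_{k,j}4/(nq_j)\le1/8$. On a balanced instance, with $s$ uniform,
$$\frac{\alpha_j}2\le\mathbb E_sY_{s,k,j}\le2\alpha_j,\qquad \big(\mathbb E_sY_{s,k,j}^2\big)^{1/2}\le\frac{\sqrt2\,\nu_j}{MG}. \tag{5}$$

**The networks.** The client parameter is $u\in\mathbb R^{d'}$, and the feature map is
$$z=(z',z'')=\Big(\frac R6\Pi(u),\ \sum_kh(8\|u-u_k\|)\,a_{s,k}\Big).$$
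The summands have disjoint supports, so $\|z\|\le R$. Writing $v=6z'/R$, the server computes
$$\tilde f(w;z,s)=p(w)+A(x)+\tfrac\lambda2\|\tau(x)\|^2-\lambda\langle v,\tau(x)\rangle+\sum_k\phi_k(x)\Gamma_k(v)Z_{s,k}(z'').$$
We add the weight decay $\frac\lambda2\|u\|^2$ and call the expected loss $\tilde F(u,w)$. The actual problem has parameters $\theta=\rho[u,w]$, starts at $0$, and has its loss multiplied by $G\rho$. Therefore $\nabla F=G\nabla\tilde F$.

Under a shift $e=(e',e'')$ with $\|e\|\le E$, the server sees $v=\Pi(u)+6e'/R$. If $\Gamma_k(v)\ne0$, then $\|\Pi(u)-u_k\|\le\frac3{64}+\frac3{128}<\frac18$. This forces $\Pi(u)=u$ and $z''=a_{s,k}$. Hence, identically in $u$,
$$\Gamma_k(v)\,Z_{s,k}(z''+e'')=\Gamma_k(v)\,Z_{s,k}(a_{s,k}+e''). \tag{6}$$
In particular, a balanced instance has $\mu_k:=\sum_j\mathbb E_sY_{s,k,j}\in[\frac12,2]$ and
$$\tilde F=\tfrac\lambda2\|u\|^2-\lambda\langle\Pi(u),\tau\rangle+\tfrac\lambda2\|\tau\|^2+p+A+\sum_k\mu_k\phi_k\,\Gamma_k(\Pi(u)). \tag{7}$$

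### B.3 A Missing Coordinate Forces a Large Gradient

**Lemma 8.** *There is an absolute $c_1>0$ such that, on a balanced instance, $\|\nabla\tilde F(u,w)\|\ge c_1$ whenever $|x_k|<1$ for some $k$.*

*Proof.* Let $\Phi=A+\sum_k\mu_k\phi_k$.

*Step 1: $\|\nabla_x\Phi\|\ge c_0/2$.* If some $|x_l|$ lies in $[2,6]$, then $\|\nabla A\|\ge1$, while the second term contributes at most $1/2$. Otherwise, let $l$ be the first index with $|x_l|<2$. Then $D_l(x)=0$ and $\partial_l\Phi=\psi'(x_l)-c_0\mu_l\le-c_0/2$.

*Step 2: $\|\nabla_w(p+\Phi)\|\ge c_0/6$.* For $\|w\|\le R_w$, this follows from Step 1. For $\|w\|\ge2R_w$, we have $\|\nabla p\|\ge20\sqrt K$ and $\|\nabla_w\Phi\|\le\sqrt K+\frac12$.

In the remaining range, $\tilde w=w$ and $\nabla p$ is parallel to $w$. Since $\partial_l\Phi=0$ when $|x_l|\ge7$, the entries of $w$ on the support of $\nabla_w\Phi$ have total norm at most $7\sqrt K\le\|w\|/2$. The other entries give $\|\nabla_w(p+\Phi)\|\ge\|\nabla p\|/2$. Hence $\|\nabla_w\Phi\|\le3\|\nabla_w(p+\Phi)\|$, and Step 1 applies.

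*Step 3.* We may assume $\|\nabla\tilde F\|\le1$. The last sum in (7) has $u$-gradient of norm at most $\Lambda$. Thus $\lambda\|u\|\le1+\lambda+\Lambda$, so $\|u\|<2$ and $\Pi$ is the identity near $u$. Using the $u$-gradient again gives $\|u-\tau\|\le(1+\Lambda)/\lambda=1/64$.

If $x$ is in the support of $\phi_l$, then $\tau=u_l$, so $\Gamma_l=1$ near $u$. Therefore, in a neighborhood of $(u,w)$,
$$\tilde F=\tfrac\lambda2\|u-\tau\|^2+p+\Phi .$$
It follows that $\nabla_w(p+\Phi)=\nabla_w\tilde F+(\partial\tau/\partial w)^\top\nabla_u\tilde F$. Since $\partial\tau/\partial w=O(1)$, Step 2 completes the proof. ∎

### B.4 Balanced Instances Satisfy the Assumptions

**Assumption 1.** The map $w\mapsto x$ is $1$-Lipschitz, and its derivative is $O(1/R_w)$-Lipschitz. As $\|\nabla A\|\le\sqrt K$, every term of (7) has an $O(1)$-Lipschitz gradient. Moreover, $\tilde F(0)\le\lambda/2$ and $\tilde F\ge-7K-1$.

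Choose $C_1$ so that $\tilde F$ is $C_1$-smooth with initial gap at most $C_1K$. Then $F$ has smoothness constant $C_1G/\rho=L$ and gap at most $G\rho C_1K\le\gamma$.

**Assumptions 2 and 3.** The first holds because $F$ is a finite average of differentiable losses. For the second, fix $\theta$. At most one $\phi_k$ has $x$ in its support, so (6) gives
$$g(\theta,e;s)=G\big[\mathbf a(e')+\mathbf b(e')\,Z_{s,k}(a_{s,k}+e'')\big].$$
Here $k$, $\mathbf a$ and $\mathbf b$ do not depend on $s$. We have $\|\mathbf b\|=O(1)$, and both $\mathbf a$ and $\mathbf b$ are $O(1/R)$-Lipschitz in $e'$. By (5), the standard deviation of one client's gradient is $O(\bar\omega_0/M)$. This is at most $\sqrt N\sigma$ for large $M$, which gives Assumption 3.

**Assumption 4.** For $\|e\|\le r\le E$, the same representation gives
$$\|g(\theta,e;s)-g(\theta,0;s)\|\le O(G)\Big[\frac rR\Big(1+\sum_jY_{s,k,j}\Big)+\sum_{j:\,E_j<r}Y_{s,k,j}\Big].$$
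By (3) and (5), the root mean square of the right side is at most
$$O(1/M)\Big[\frac rR\,\omega(E)+\sum_{j:\,E_j<r}\nu_j\Big].$$
The first term in the bracket is at most $\omega(r)$ by admissibility. The second telescopes and is at most $\omega(r)$ by monotonicity.

The mean of the right side is at most $O(G)\big[r/R+\mathbf 1\{r>E_{m-1}\}\big]$. By (3) and admissibility, this is $O(\beta(r)/M)$. A large $M$ therefore gives Assumption 4.

**The case $\beta(r)=Lr$.** Now (3) gives $E_j\ge MG/L\ge\rho$ for all $j<m$. So $v$ and all cutoffs on the right of (6) have $O(1)$ first and second derivatives in $e/\rho$. By (5), the rescaled expected loss is $O(1)$-smooth jointly in $(u,w,e/\rho)$ for $\|e\|\le E$, with gap $O(K)$. The part of the joint gradient that depends on $s$ has norm $O(G)\sum_jY_{s,k,j}$. Choosing $C_1$ and then $M$ to cover these bounds too gives the hypothesis of Lemma 2(c).

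### B.5 Addresses Cost Bits

Run the protocol on the random instance, without conditioning on balance. We stop it whenever it would exceed a budget, which does not affect valid instances. We may give all digits to the clients. Their initial knowledge is independent of the coins and of the hidden coordinates.

An evaluation with label $s$ *touches* $(s,k,j)$ if $\|z''-a^j_{s,k}\|\le3E_j$. If it does not, the corresponding term of $Z_{s,k}$ vanishes near the evaluation point. An evaluation that touches $(s,k,j)$ with $j\ge1$ also touches $(s,k,j-1)$, because $3E_j+r_j\le3E_{j-1}$. Let $\mathcal U$ be the set of triples touched during the run.

**Lemma 9.** $\displaystyle\mathbb E\sum_{(s,k,j)\in\mathcal U}2^j\le\frac{16(B+2)}{bd}$.

*Proof.* Condition on all randomness except the digits. Define the *record* of a run as its uplink string, the set $\mathcal U$, and the time of the first touch of each triple in $\mathcal U$.

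We claim that two runs with the same record have the same digits on $\mathcal U$. We use induction over the evaluations. If all earlier answers agree, the server chooses the same next point in both runs. Consider the newly touched triples in increasing order of $j$. Their lower digits already agree, and both values of $a^j_{s,k}$ are within $3E_j$ of $z''$. The two level-$j$ digits are thus within $6E_j$ of each other, so they are equal. The answer depends only on digits touched so far, so it also agrees.

By (4), a given record therefore has probability at most $\prod_{\mathcal U}2^{-bd2^j/8}$. Summing over records,
$$\mathbb E\prod_{(s,k,j)\in\mathcal U}2^{bd2^j/16}\le2^{B+1}\prod_{s,k,j}\big(1+Q\,2^{-bd2^j/16}\big)\le2^{B+1}\exp\big(2nKQ\,2^{-bd/16}\big).$$
Since $nK=O(W^2)$ and $d\ge C\log(QW)$, the right side is at most $2^{B+2}$. Take logarithms and apply Jensen's inequality. ∎

### B.6 Completion of the Proof

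Call a touched triple $(s,k,j)$ a *hit at stage $k$* if its coin equals $1$. Changing one coin does not change the run before its triple is first touched. So the event that a triple is touched is independent of its own coin.

Because $q_j=2^jq_0$, Lemma 9 bounds the expected number of hits by $16q_0(B+2)/(bd)$. This is at most $K/8$ when $B\le c\,bdW$, for small $c$ and large $C$. By Markov's inequality, with probability at least $7/8$ some stage has no hit.

For each $k$, consider an auxiliary run with the same randomness in which $x_k$ is replaced by $0$ throughout $\tilde f$. This run is independent of $i_k$. At each of its evaluation points, and at its output, at most $9R_w^2$ entries of $\tilde w$ have absolute value at least $1$. Hence, with probability at least
$$1-\frac{9R_w^2K(Q+1)}P=\frac78,$$
the $k$th auxiliary run has $|\tilde w_{k,i_k}|<1$ at all these points, simultaneously for all $k$.

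Suppose both events occur, and let stage $k$ have no hit in the true run. We show by induction that the true run equals the $k$th auxiliary run. At their common next evaluation point, $|x_k|<1$, and $Z_{s,k}$ vanishes nearby because there is no hit. By (P), the two server functions agree near that point, so the answers agree. The true output therefore has $|x_k|<1$.

With probability at least $5/8$, both events occur and the instance is balanced. Lemma 8 then gives $\|\nabla F(\hat\theta)\|\ge c_1G=2\delta$. By averaging, there is a fixed balanced instance on which this inequality holds with probability at least $5/8$. On that instance, $\mathbb E\|\nabla F(\hat\theta)\|^2\ge\frac52\delta^2$. ∎

## Appendix C. Proof of Corollary 5

Constants here may depend on the fixed parameters and moduli. Let $m_T=\lceil\log_2\log_2T\rceil$.

**The integral.** The integral of $1/(r\sqrt{\log(R/r)})$ over $[E_{j+1},E_j]$ is $\Theta(2^{j/2})$. Since $\omega$ is positive and nondecreasing,
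$$\int_{E_m}^E\frac{\omega(r)\,dr}{r\sqrt{\log(R/r)}}=\Theta(\varepsilon_m).$$
Also $\varepsilon_m\le\varepsilon_{m+1}\le3\varepsilon_m$, so a bounded change of $m$ changes $\varepsilon_m$ by a bounded factor. Thus the integral in (ii) is $\Theta(\varepsilon_{m_T})$. The integral in (i) is finite exactly when $\varepsilon_\infty=\sup_m\varepsilon_m$ is finite.

**Lower bound.** Take the largest $m$ with $E_{m-1}\ge RT^{-1/8}$, so that $m=m_T-O(1)$. Define $\delta$ by $c\,bW=NT(b+3)$. Since $\omega\le\omega(E)$, we have $\bar\varepsilon_m=\Theta(\varepsilon_m)$ and $\varepsilon_m=O(\sqrt{\log T})$. Hence $\delta^2=\Theta(\varepsilon_{m_T}/\sqrt T)$ and $\delta=o(T^{-1/8})$.

Admissibility gives $\beta(E_{m-1})=\Omega(T^{-1/8})$. So Theorem 4 applies for large $T$ and sufficiently large $d$, and
$$\mathcal R(T)=\Omega\big(\varepsilon_{m_T}/\sqrt T\big).$$
This proves necessity in (i) and the lower bound in (ii).

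**Upper bounds.** Run DM for $\lfloor T/N\rfloor$ iterations, which respects both budgets and changes only constants. If $\varepsilon_\infty<\infty$, choose $2^m=\Theta(\sqrt T)$. Then $\beta(E_m)^2\le\omega(E_m)^2\le2^{-m}\varepsilon_\infty^2$, so every term of (2) is $O(T^{-1/2})$. This proves (i).

If $\beta(r)=O(r^a)$, choose $m=m_T+O(1)$ so that $\beta(E_m)=O(1/T)$. Then (2) is $O(\varepsilon_{m_T}/\sqrt T+\log T/T)$, which proves (ii).

Finally, the moduli of Lemma 2(c) are admissible and have $\varepsilon_{m_T}=\Theta(\sqrt{\log T})$. By the last sentence of Theorem 4, the hard instances belong to that class. This proves (iii). ∎
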